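\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Adam}{\textsc{Adam}}
\newcommand{\AMS}{\textsc{AMSGrad}}
\newcommand{\Sadam}{\textsc{Sadam}}
\newcommand{\SAMS}{\textsc{SAMSGrad}}

\title{Extrapolating Function Values to Simplify\\ the Convergence Proof of ADAM-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient methods (AGMs) scale a momentum vector by an adaptive learning rate (A-LR). Tong, Liang and Bi bounded their nonconvex convergence rate in terms of the hyper-parameter that caps the A-LR, which is $\epsilon$ for \Adam{} and the softplus parameter $\beta$ for \Sadam. We give a half-page proof of both bounds. It applies the quadratic upper bound at the current iterate to the next iterate and to the previous one. A weighted sum of the two inequalities cancels the momentum, and the quantity $f(x_t)-\beta_1f(x_{t-1})$ telescopes. There is no auxiliary sequence, and gradients at different points are never compared. The rates are $O(\epsilon^{-2}T^{-1/2}+d\epsilon^{-1}T^{-1})$ and $O(\beta^2T^{-1/2}+d\beta T^{-1})$, which are the original ones with a term removed. Like the original proofs, ours assumes that the second-order momentum is nondecreasing. We show that the bounds are false if this condition is dropped, and that it can be replaced by $1-\beta_2\le 1/T$.
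\end{abstract}

\section{Introduction}

Consider minimizing a smooth, possibly nonconvex, finite sum $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$. Given stochastic gradients $g_t$, an adaptive gradient method (AGM) iterates
\begin{equation}\label{eq:update}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
a_t=\frac1{\phi(\sqrt{v_t})},\qquad
x_{t+1}=x_t-\eta\,a_t\odot m_t .
\end{equation}
The scalar $\eta>0$ is the base learning rate, the vector $a_t$ is the adaptive learning rate (A-LR), and $v_t$ is the second-order momentum. \Adam{} \citep{kingma} takes $\phi(s)=s+\epsilon$ and lets $v_t$ be a moving average of $g_t^2$. \AMS{} \citep{reddi} uses the running maximum of that average. \citet{tong} replaced $\phi$ by the softplus function, obtaining \Sadam{} and \SAMS. Their main theorem, stated once for each $\phi$, is a nonconvex rate with explicit dependence on $\epsilon$ or $\beta$. A proof has to deal with two facts: $m_t$ contains old gradients, and $a_t$ is correlated with $g_t$.

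\citet{chen} and \citet{zhou} handle the momentum through the extrapolated point $z_t=x_t+\frac{\beta_1}{1-\beta_1}(x_t-x_{t-1})$, and \citet{tong} do the same. One must then derive a recursion for $z_t$, bound $\|z_{t+1}-z_t\|^2$, and move the gradient from $z_t$ back to $x_t$. \citet{defossez} instead expand $m_t$ into past gradients, and treat \Adam{} with $\beta_2$ near one. \citet{guo} track the error $m_t-\nabla f(x_t)$, which requires $\beta_1$ near one. The simplest earlier proof we know for constant $\beta_1$ and $\beta_2$, and the closest to ours, is that of \citet{alacaoglu} for \AMS. It avoids $z_t$ by setting $A_t=\eta_ta_t\odot\nabla f(x_t)$ and summing $\langle A_t,g_t\rangle$ by parts. It then estimates four quantities separately: $\langle A_t,g_t\rangle$, $\langle A_t,m_t\rangle$, $\langle A_t-A_{t+1},m_t\rangle$ and $\langle A_T,m_T\rangle$.

We extrapolate the values of $f$ rather than the iterates. The ingredients have precedents. \citet{alvarez} use combinations of the form $u_t-\beta_1u_{t-1}$, with $u_t$ a squared distance, for inertial proximal methods. \citet{ghadimi} and \citet{mai} use convexity or weak convexity to turn the heavy-ball momentum term into a difference of function values, inside larger Lyapunov arguments. Replacing $a_t$ by $a_{t-1}$ and paying for the increments of the A-LR is due to \citet{chen} and \citet{zhou}. What we add is an arrangement in which one inequality handles both the momentum and the correlation.

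This paper contributes the following.
\begin{itemize}
\item We prove the nonconvex theorem of \citet{tong} for both choices of $\phi$ and all $\beta_1,\beta_2\in[0,1)$, with explicit constants. The argument (Appendix~\ref{app:main}) is one identity, one inequality and a telescoping sum. Its only preparation is the boundedness of $m_t$ and $a_t$.
\item We clarify the hypothesis $v_t\ge v_{t-1}$. \citet{tong} declare it at the start of both nonconvex proofs but leave it out of the statements. Without it the statements are false. They do hold for unmodified \Adam{} and \Sadam{} when $1-\beta_2\le1/T$. The main proof does not depend on these two complements.
\end{itemize}
The convex and Polyak-{\L}ojasiewicz results of \citet{tong} are separate theorems and are not treated here.

\section{Preliminary}

\textbf{Notation.} Squares, roots, quotients, maxima, inequalities and the function $\phi$ act on vectors coordinate by coordinate, and $\odot$ is the coordinatewise product. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$ and $\ell_1$ norms. The point $x_1$ is fixed, $m_0=v_0=\tilde v_0=0$, and $x_0:=x_1$. Thus $x_{t+1}=x_t-\eta a_t\odot m_t$ also holds for $t=0$. With $\beta_1,\beta_2\in[0,1)$, the second-order momentum is
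\begin{equation}\label{eq:v}
\tilde v_t=\beta_2\tilde v_{t-1}+(1-\beta_2)g_t^2,\qquad
v_t=\tilde v_t\quad\text{or}\quad v_t=\max\{v_{t-1},\tilde v_t\}.
\end{equation}
As in \citet{tong}, there is no bias correction.

\medskip
\noindent\textbf{Optimization Terminology.} Progress after $T$ iterations is measured by $\min_{t\le T}E\|\nabla f(x_t)\|^2$. We assume $f^*=\inf f>-\infty$ and put $\Delta=f(x_1)-f^*$. For a step size $\eta=c/\sqrt T$, the symbol $O(\cdot)$ hides only $c,L,G,\beta_1$ and $\Delta$.

\begin{assumption}\label{as}
For all $i$ and all $x,y\in\mathbb R^d$:
\begin{enumerate}
\item \textbf{Smoothness.} $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\item \textbf{Bounded gradients.} $\|\nabla f_i(x)\|\le G$.
\item \textbf{Unbiased sampling.} $g_t$ is a sampled $\nabla f_i(x_t)$, or a mini-batch average of such gradients, and $E[g_t\mid g_1,\dots,g_{t-1}]=\nabla f(x_t)$.
\end{enumerate}
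\end{assumption}

\citet{tong} also list a variance bound $\sigma^2$. It holds automatically with $\sigma=G$, and we do not use it. Smoothness enters only through the standard inequality
\begin{equation}\label{eq:smooth}
f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\end{equation}

\section{A Shorter Analysis of \Adam}

We first explain why $v_t$ must be restricted, and then state the rate. All proofs are in the Appendix.

\subsection{Monotone A-LR.}

The condition $v_t\ge v_{t-1}$ says that no coordinate of the A-LR ever increases. The maximum rule in \eqref{eq:v} guarantees it, but a moving average does not. \citet{reddi} showed that rare large gradients can then drive \Adam{} in the wrong direction, and \citet{heilman} give projected examples for all $\beta_1,\beta_2$. The following adaptation of the example of \citet{reddi} is unconstrained, satisfies Assumption~\ref{as}, and covers the softplus function as well.

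\begin{proposition}[\textbf{Non-convergence}]\label{prop:counter}
Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and a nondecreasing, unbounded $\phi:[0,\infty)\to(0,\infty)$. There is a one-dimensional problem satisfying Assumption~\ref{as}, with $f^*=0$, on which \eqref{eq:update} with $v_t=\tilde v_t$ has
\[
\inf_{t\ge1}E|f'(x_t)|^2\longrightarrow1\qquad\text{as }\eta\to0 .
\]
\end{proposition}

\subsection{Dependence on $\epsilon$.}

\begin{theorem}[\textbf{Nonconvex}]\label{th:adam}
Let Assumption~\ref{as} hold, let $\phi(s)=s+\epsilon$ with $0<\epsilon\le1$, and let $\eta=c/\sqrt T$. If $v_t\ge v_{t-1}$ for all $t$, then
\[
\min_{t=1,\dots,T}E\|\nabla f(x_t)\|^2=O\Big(\frac1{\epsilon^2\sqrt T}+\frac d{\epsilon T}\Big).
\]
\end{theorem}

This implies the bound in Section~3.2 of \citet{tong}, which has the further term $d/(\epsilon^2T\sqrt T)$. The range $\epsilon\le1$ only allows $G+\epsilon$ to be absorbed into $O(\cdot)$, as is done there implicitly. Theorem~\ref{th:general} below is valid for every $\epsilon>0$.

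\section{The Calibrated Algorithms}

For $\beta>0$, let $\operatorname{softplus}(s)=\beta^{-1}\log(1+e^{\beta s})$. The four methods are the following instances of \eqref{eq:update} and \eqref{eq:v}.
\begin{center}
\begin{tabular}{l|cc}
 & $v_t=\tilde v_t$ & $v_t=\max\{v_{t-1},\tilde v_t\}$\\ \hline
$\phi(s)=s+\epsilon$ & \Adam & \AMS\\
$\phi(s)=\operatorname{softplus}(s)$ & \Sadam & \SAMS
\end{tabular}
\end{center}
Both functions are positive and increasing on $[0,\infty)$, and satisfy $\phi(s)\le s+\phi(0)$. The value $\phi(0)$ is $\epsilon$ for the first and $(\log2)/\beta$ for the second. The main proof needs nothing else about them, so it treats them together.

\section{Convergence Analysis}

We begin with the elementary bounds on the A-LR, around which \citet{tong} also organize their analysis. In Lemma~\ref{lem:bound} and Theorem~\ref{th:general}, $\phi$ may be any positive nondecreasing function, and $v_t$ may follow either rule in \eqref{eq:v}.

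\begin{lemma}[\textbf{Bounded A-LR}]\label{lem:bound}
Put $\mu_l=1/\phi(G)$ and $\mu_u=1/\phi(0)$. Under Assumption~\ref{as}, for all $t\ge0$ and all coordinates $j$,
\[
\mu_l\le a_{t,j}\le\mu_u,\qquad\|m_t\|\le G,\qquad\|x_{t+1}-x_t\|\le\eta\mu_uG .
\]
\end{lemma}

All our rates come from the next bound. Let $V_T=\sum_{t=1}^T\|a_{t-1}-a_t\|_1$ be the total variation of the A-LR.

\begin{theorem}[\textbf{General Bound}]\label{th:general}
Under Assumption~\ref{as}, for all $\eta>0$ and $T\ge1$,
\begin{equation}\label{eq:general}
\frac1T\sum_{t=1}^TE\|\nabla f(x_t)\|^2\le
\frac1{\mu_l}\left[\frac{\Delta}{\eta T}+\frac{G^2}{1-\beta_1}\Big(L\mu_u^2\eta+\frac{\mu_u+E[V_T]}{T}\Big)\right].
\end{equation}
If $v_t\ge v_{t-1}$ for all $t$, then $V_T\le d\mu_u$.
\end{theorem}

Substituting the softplus function gives the bound in Section~5 of \citet{tong}, again without its last term $d\beta^2/(T\sqrt T)$.

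\begin{theorem}[\textbf{Nonconvex}]\label{th:sadam}
Let Assumption~\ref{as} hold, let $\phi=\operatorname{softplus}$ with $\beta\ge1$, and let $\eta=c/\sqrt T$. If $v_t\ge v_{t-1}$ for all $t$, then
\[
\min_{t=1,\dots,T}E\|\nabla f(x_t)\|^2=O\Big(\frac{\beta^2}{\sqrt T}+\frac{d\beta}T\Big).
\]
\end{theorem}

\begin{remark}
Three features make the proof short. All expansions are made at $x_t$, so only the gradient $\nabla f(x_t)$ appears. The momentum cancels exactly instead of being estimated. The change in the A-LR appears in a single term, which accounts for both the momentum and the correlation with $g_t$. In each earlier proof for \AMS{} cited above, gradients at two different points must be compared, and the change in the A-LR is estimated more than once. Some of those analyses also aim at more, such as decaying step sizes or a milder dependence on $\epsilon$, which we do not pursue.
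\end{remark}

\begin{remark}
The proofs of \citet{tong} use the inequality $E\langle\nabla f(x_t),a_t\odot g_t\rangle\ge\mu_lE\|\nabla f(x_t)\|^2$. It can fail even when $v_t\ge v_{t-1}$, because $a_t$ depends on $g_t$ (see the end of Appendix~\ref{app:counter}). We use it with $a_{t-1}$ in place of $a_t$, where it is valid.
\end{remark}

Theorem~\ref{th:general} also covers the methods without the maximum, provided that $v_t$ changes slowly. The choice $\beta_2=1-1/T$ is the one used by \citet{defossez}.

\begin{corollary}[\textbf{Without Monotonicity}]\label{cor}
\Adam{} and \Sadam{} satisfy $V_T\le d\mu_u\big(1+2(1-\beta_2)T\big)$. Hence Theorems~\ref{th:adam} and~\ref{th:sadam} remain true with the hypothesis $v_t\ge v_{t-1}$ replaced by $1-\beta_2\le1/T$.
\end{corollary}

\section{Conclusion}

The nonconvex rates of \citet{tong} follow from expanding $f$ at the current iterate in both directions of time and summing the resulting inequality for $f(x_t)-\beta_1f(x_{t-1})$. The A-LR matters only through its range and its total variation. The range produces the dependence on $\epsilon$ or $\beta$. The total variation is controlled by the maximum rule or by taking $\beta_2$ near one, and without such control the rates can fail.

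\appendix
\section*{Appendix}
\section{Theoretical Analysis Details}

\subsection{Prepared Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
We have $\|g_t\|\le G$. Convex combinations preserve the bound $\|m_t\|\le G$. Convex combinations and maxima preserve $\tilde v_{t,j},v_{t,j}\in[0,G^2]$. Since $\phi$ is nondecreasing, $\mu_l\le a_{t,j}\le\mu_u$. The bound on the step follows from \eqref{eq:update}.
\end{proof}

In particular, for fixed $T$ all the random variables in the next proof are bounded.

\subsection{\Adam{} and \Sadam{} Convergence in Nonconvex Setting}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Since $x_{t-1}-x_t=\eta a_{t-1}\odot m_{t-1}$ and $\beta_1m_{t-1}=m_t-(1-\beta_1)g_t$,
\begin{equation}\label{eq:identity}
(x_{t+1}-x_t)+\beta_1(x_{t-1}-x_t)=-\eta(1-\beta_1)\,a_{t-1}\odot g_t+\eta\,(a_{t-1}-a_t)\odot m_t .
\end{equation}
Let $\Phi_t=f(x_t)-\beta_1f(x_{t-1})$. Apply \eqref{eq:smooth} at $x=x_t$ with $y=x_{t+1}$, and add $\beta_1$ times the same inequality with $y=x_{t-1}$. The left sides add up to $\Phi_{t+1}-\Phi_t$. The linear terms add up to the inner product of $\nabla f(x_t)$ with \eqref{eq:identity}. By Lemma~\ref{lem:bound} and $\|\nabla f(x_t)\|\le G$,
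\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le-\eta(1-\beta_1)\langle\nabla f(x_t),a_{t-1}\odot g_t\rangle+\eta G^2\|a_{t-1}-a_t\|_1+L\eta^2\mu_u^2G^2 .
\end{equation}
Both $x_t$ and $a_{t-1}$ are determined by $g_1,\dots,g_{t-1}$. So the inner product in \eqref{eq:step} has conditional mean $\langle\nabla f(x_t),a_{t-1}\odot\nabla f(x_t)\rangle\ge\mu_l\|\nabla f(x_t)\|^2$. Taking expectations and summing,
\[
\eta(1-\beta_1)\mu_l\sum_{t=1}^TE\|\nabla f(x_t)\|^2\le E[\Phi_1-\Phi_{T+1}]+\eta G^2E[V_T]+TL\eta^2\mu_u^2G^2 .
\]
As $x_0=x_1$ and $f$ is $G$-Lipschitz,
\[
\Phi_1-\Phi_{T+1}=(1-\beta_1)\big(f(x_1)-f(x_T)\big)+f(x_T)-f(x_{T+1})\le(1-\beta_1)\Delta+\eta\mu_uG^2 .
\]
Dividing by $\eta(1-\beta_1)\mu_lT$ gives \eqref{eq:general}. If $v_t\ge v_{t-1}$ for all $t$, then $0<a_t\le a_{t-1}$, so $V_T=\|a_0\|_1-\|a_T\|_1\le d\mu_u$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:adam} and~\ref{th:sadam}]
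In both cases $\phi(0)\le1$. Hence $\mu_u\ge1$ and $1/\mu_l\le G+\phi(0)\le G+1$. With $\eta=c/\sqrt T$ and $V_T\le d\mu_u$, the right side of \eqref{eq:general} is $O(\mu_u^2/\sqrt T+d\mu_u/T)$. Substitute $\mu_u=1/\epsilon$ or $\mu_u=\beta/\log2$, and bound the minimum by the average.
\end{proof}

This completes the proof of the main theorem. The rest of the Appendix concerns the hypothesis $v_t\ge v_{t-1}$.

\subsection{Convergence without Monotonicity}

\begin{proof}[Proof of Corollary~\ref{cor}]
Both functions satisfy $\phi(\theta s)\ge\theta\phi(s)$ for $\theta\in[0,1]$ and $s\ge0$. For softplus this follows from $1+y^\theta\ge(1+y)^\theta$ with $y=e^{\beta s}$. Since $\sqrt{v_t}\ge\beta_2\sqrt{v_{t-1}}$, we get $a_{t-1}\ge\beta_2a_t$, and so $a_{t,j}-a_{t-1,j}\le(1-\beta_2)\mu_u$. Apply $|r|=2\max\{r,0\}-r$ to each of these increments and sum:
\[
V_T\le2dT(1-\beta_2)\mu_u+\|a_0\|_1-\|a_T\|_1\le d\mu_u\big(1+2(1-\beta_2)T\big).
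\]
If $1-\beta_2\le1/T$, then $V_T\le3d\mu_u$, and the preceding proof applies.
\end{proof}

\subsection{Non-convergence for Fixed $\beta_2$}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. For an integer $n\ge2$ chosen below, set
\[
f_1(x)=f(x)+(2n-2)x,\qquad f_i(x)=f(x)-2x\quad(2\le i\le n).
\]
These functions average to $f$ and satisfy Assumption~\ref{as} with $L=1$ and $G=2n-1$. Start at $x_1=2$ and sample indices independently and uniformly. Let $I_t$ indicate that index $1$ is drawn at time $t$, and let $S_N=\sum_{t\le N}I_t$. Whenever $x_t\ge1$, we have $f'(x_t)=1$ and $g_t=2nI_t-1$.

Define $m_t,v_t,a_t$ from the sequence $g_t=2nI_t-1$ for all $t$. They do not depend on $\eta$, and they agree with the actual run as long as it stays in $[1,\infty)$. Explicitly,
\begin{equation}\label{eq:m}
m_t=2n(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}I_s-1+\beta_1^t .
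\end{equation}

\emph{Large gradients are damped.} If $I_s=1$, then $v_{s+k}\ge(1-\beta_2)\beta_2^kn^2$ for all $k\ge0$. So the first term of \eqref{eq:m} contributes at most $nc_nS_N$ to $\sum_{t\le N}a_tm_t$, where
\[
c_n=2\sum_{k\ge0}\frac{\beta_1^k}{\phi\big(n\sqrt{(1-\beta_2)\beta_2^k}\,\big)} .
\]
By dominated convergence, $c_n\to0$ as $n\to\infty$.

\emph{Most other steps are not.} Let $\ell_n=\lceil\log(4n^2)/\log(1/\beta_2)\rceil$. If $I_s=0$ for all times $s\in(t-\ell_n,t]$, then $v_t\le1+4n^2\beta_2^{\ell_n}\le2$. This condition fails for at most $\ell_nS_N$ values of $t\le N$. Hence $\sum_{t\le N}a_t\ge(N-\ell_nS_N)/\phi(\sqrt2)$.

The last term of \eqref{eq:m} contributes at most $\mu_u/(1-\beta_1)$. The strong law of large numbers gives $S_N/N\to1/n$, so almost surely
\[
\limsup_{N\to\infty}\frac1N\sum_{t\le N}a_tm_t\le c_n-\frac{1-\ell_n/n}{\phi(\sqrt2)} .
\]
Fix $n$ so large that the right side is negative. Then $M=\sup_{N\ge0}\sum_{t\le N}a_tm_t$ is almost surely finite. On the event $\{\eta M\le1\}$, induction shows that the actual run has $x_{N+1}=2-\eta\sum_{t\le N}a_tm_t\ge1$ for every $N$. Therefore
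\[
1\ge\inf_{t\ge1}E|f'(x_t)|^2\ge P(\eta M\le1)\longrightarrow1\qquad\text{as }\eta\to0 .\qedhere
\]
\end{proof}

In this example $v_1\ge v_0$ and $f'(x_1)=1$, and the first step is the same under both rules in \eqref{eq:v}. Yet
\[
E[f'(x_1)a_1g_1]=\frac{2-1/n}{\phi\big(\sqrt{1-\beta_2}\,(2n-1)\big)}-\frac{1-1/n}{\phi\big(\sqrt{1-\beta_2}\big)}
\]
is negative for large $n$. This is why \eqref{eq:step} is written with $a_{t-1}$ rather than $a_t$.

\end{document}
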